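\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defn}[thm]{Definition}
\newtheorem{clm}[thm]{Claim}
\newcommand{\D}{\mathcal{D}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}

\title{The Worst Pareto Paradoxes in Sequential Voting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many alternatives can Pareto dominate the equilibrium winner of a sequential election with complete information. We treat plurality and approval voting, with ties broken either by a fixed order or uniformly at random; in the latter case voters compare lotteries lexicographically. In each of these four systems, for every number $m\ge4$ of alternatives and every sufficiently large odd number of voters, the lone winner can be a Condorcet loser that is Pareto dominated by $m-3$ alternatives, even though a Condorcet winner exists. The number $m-3$ is optimal. In particular, the systems with uniform tie-breaking are not weakly Pareto-efficient, which answers a question of Babichenko, Dean and Tennenholtz. For those two systems we also show that, with $m\ge4$ and a sufficiently large even number of voters, an alternative that every voter ranks last can be elected with probability $1/2$.
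\end{abstract}

\section{Introduction}
In a roll-call vote each ballot is seen by everyone who has yet to vote. An early ballot therefore does two things: it supports some alternatives, and it changes the threats available to later voters. When preferences are commonly known, the natural prediction for such an election is the outcome of its subgame perfect equilibrium (SPE).

This outcome can be poor. Babichenko, Dean and Tennenholtz~\cite{BDT} studied plurality and approval voting, each with deterministic or uniform tie-breaking. By separate examples they showed that a Condorcet winner can lose, that a Condorcet loser can win, and that a Pareto dominated alternative can be elected. Under uniform tie-breaking, however, their dominated alternative only ties for first place. They left open whether the two uniform systems are \emph{weakly Pareto-efficient}, that is, whether a lone winner is always undominated.

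We ask a quantitative version of this question. By how many alternatives can the winner be dominated? And can the worst possible domination occur together with both Condorcet paradoxes? We give exact answers for all four systems.

\subsection{Related work}
The closest work is~\cite{BDT}, whose model we use unchanged. It exhibits both Condorcet paradoxes with three alternatives in each system. With four alternatives it gives a dominated winner for approval-deterministic voting, and a dominated member of a two-way tie for the uniform systems. In each of these examples there is one dominating alternative. Its Proposition~4.1 states that, in these three systems, with three alternatives and at least two voters, no dominated alternative belongs to the winning set.

Xia and Conitzer~\cite{XC} study sequential voting under rules that always return a single winner. They give a sufficient condition for an alternative to lose, and deduce that for many rules almost all voters can rank the winner in their bottom two positions. A two-voter example, credited to them in~\cite{BDT}, shows that the plurality-deterministic winner can be dominated by all the other alternatives but one. We recall it in Section~\ref{sec:upper}, where we prove that it has no analogue in the other three systems.

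Desmedt and Elkind~\cite{DE} consider sequential plurality voting with uniform tie-breaking, expected utilities and a small cost of voting. They solve the case of two alternatives and find counterintuitive equilibria with three. Elkind~\cite{E} recently proved that winner determination is PSPACE-complete in a variant of that model with restricted ballots.

\subsection{Our contribution}
Let $m\ge4$ be the number of alternatives. For each system and each sufficiently large odd number of voters, we construct one profile in which a Condorcet winner loses and the lone winner is a Condorcet loser dominated by $m-3$ alternatives (Theorem~\ref{thm:lone}). The case $m=4$ answers the question of~\cite{BDT} negatively, with the fewest possible alternatives. For the uniform systems and each sufficiently large even number of voters, we construct a profile in which the alternative that everybody ranks last is elected with probability $1/2$ (Theorem~\ref{thm:last}).

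Proposition~\ref{prop:upper} shows that neither $m-3$ nor $1/2$ can be increased. Table~\ref{tab:summary} lists the resulting exact values. Our profiles have more voters than those of~\cite{BDT}: at least $65$ for plurality and $29$ for approval. We have not tried to minimise these numbers.

\begin{table}[ht]
\centering
\begin{tabular}{lccc}
 & Lone winner & Lone winner that is & Member of the\\
 & & a Condorcet loser & winning set\\ \hline
Plurality-deterministic & $m-2$ & $m-3$ & $m-2$\\
Approval-deterministic & $m-3$ & $m-3$ & $m-3$\\
Plurality-uniform & $m-3$ & $m-3$ & $m-1$\\
Approval-uniform & $m-3$ & $m-3$ & $m-1$
\end{tabular}
\caption{The largest possible number of dominating alternatives, over all profiles with $m\ge4$ alternatives and any number of voters. The example attaining $m-2$ was already known.}
\label{tab:summary}
\end{table}

\section{Model and Definitions}
There are $n$ voters and $m$ alternatives. Every voter has a strict ranking of the alternatives, and the rankings are common knowledge. The voters cast public ballots in a fixed order. A \emph{plurality} ballot names at most one alternative, and an \emph{approval} ballot names any set of alternatives. The \emph{score} of an alternative is the number of ballots so far that name it. The alternatives of maximum score are the \emph{leaders}.

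The \emph{outcome}, or winning set, depends on the tie-breaking rule.
\begin{enumerate}
\item \emph{Deterministic.} The outcome is $\{X\}$, where $X$ is the first of the final leaders in a fixed order.
\item \emph{Uniform.} The outcome is the set of final leaders, from which the winner is drawn uniformly. As in~\cite{BDT}, voters compare these lotteries lexicographically. Of two sets, a voter prefers the one whose best member is better. If the best members coincide, she prefers the smaller set. If the sizes coincide too, she deletes the common best member and compares again.
\end{enumerate}
Preferences over outcomes are strict, so all SPEs of the subgame starting at a given node have the same outcome. We call it the \emph{value} of the node. If the value of the root is $\{X\}$, then $X$ is the \emph{lone winner}.

\begin{defn}
An alternative $X$ is a \emph{Condorcet winner} if, for each $Y\neq X$, a strict majority prefers $X$ to $Y$. It is a \emph{Condorcet loser} if, for each $Y\ne X$, a strict majority prefers $Y$ to $X$. It is \emph{Pareto dominated} by $Y$ if all voters prefer $Y$ to $X$.
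\end{defn}

We use two elementary facts about backward induction. The second is in the spirit of the criterion of~\cite{XC}.

\begin{lem}\label{lem:basic}
\begin{enumerate}[label=(\roman*)]
\item Consider consecutive voters with the same ranking. The value of a node where the first of them moves is the best, for them, among the values of the nodes they can jointly reach.
\item Let $K$ be a set of voters and $U$ a set of outcomes, such that each member of $K$ prefers every outcome in $U$ to every outcome outside $U$. Suppose that, from some node, $K$ can vote so that the outcome lies in $U$ when the other voters follow an SPE. Then the value of that node lies in $U$.
\end{enumerate}
\end{lem}
\begin{proof}
Part (i) follows by induction on the number of voters in the run. For (ii), suppose the value is outside $U$. An equilibrium ballot preserves the value, and a ballot of a member of $K$ cannot improve it for her. So the value stays outside $U$ until the end of the play, a contradiction.
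\end{proof}

We use (i) without further mention, and say that such voters \emph{can obtain} the value of any node they can jointly reach.

\begin{defn}
At a node with score vector $x$ and $r\ge1$ voters still to vote, an alternative $X$ is \emph{strong}, \emph{marginal} or \emph{dead} according as $x(X)+r$ is greater than, equal to or less than $\max_Y x(Y)$. It is \emph{alive} if it is not dead.
\end{defn}

A dead alternative stays dead and belongs to no reachable outcome. A ballot for $X$ alone does not change the status of $X$, as long as voters remain. Finally, under uniform tie-breaking,
\begin{equation}\label{eq:marg}
\text{a reachable outcome that contains a marginal alternative contains all current leaders.}
\end{equation}

\section{A Limit on Pareto-inefficiency}\label{sec:upper}
We start with the positive result. The last part of its proof adapts the three-alternative argument of~\cite[Proposition~4.1]{BDT}.

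\begin{prop}\label{prop:upper}
Let $m\ge3$, and suppose that in one of the four systems the lone winner $C$ is Pareto dominated by at least $m-2$ alternatives. Then the system is plurality-deterministic, and some alternative is preferred to $C$ by exactly half of the voters. In particular, $C$ is not a Condorcet loser and is not dominated by $m-1$ alternatives.
\end{prop}
\begin{proof}
Choose $B\ne C$ such that every alternative outside $\{B,C\}$ dominates $C$, and let $A$ be one of those alternatives. Let $P$ be the set of voters who prefer $B$ to $C$, and let $Q$ be the rest. Voters in $P$ rank $C$ last. Voters in $Q$ rank $B$ last and $C$ next to last.

By Lemma~\ref{lem:basic}(ii), $Q$ cannot force an outcome that is not a subset of $\{B,C\}$. Since its members could all vote only for $A$, we get $|Q|\le|P|$. Likewise $P$ cannot force an outcome other than $\{C\}$. Since its members could all vote only for $A$, we get $|P|\le|Q|$, with strict inequality under uniform tie-breaking. Hence the tie-breaking is deterministic and $|P|=|Q|=n/2$. Moreover, $C$ precedes $B$ in the tie-breaking order, as otherwise $P$ could defeat $C$ by voting only for $B$.

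Suppose that the rule is approval, and consider the following play. Every voter in $Q$ approves $\{A,C\}$. A voter in $P$ approves $\{A\}$ if the current value is $\{C\}$, and otherwise follows an SPE. No ballot improves the value for the voter who casts it. So the value is always $\{C\}$ or $\{B\}$, and once it is $\{B\}$ it remains so. But $B$ does not win this play, since it gets at most $n/2$ votes and $C$ gets at least $n/2$. Thus the value is $\{C\}$ throughout. Then $A$ gets $n$ votes and $C$ only $n/2$, a contradiction.
\end{proof}

The exception does occur, as the following known example shows~\cite{XC,BDT}. Voter~1 ranks $B$ last and $C$ next to last, Voter~2 ranks $B$ first and $C$ last, and the tie-breaking order begins with $C,B$. If Voter~1 votes for $C$ then $C$ wins, and otherwise Voter~2 elects $B$. So $C$ is elected, and the $m-2$ alternatives outside $\{B,C\}$ dominate it.

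\section{The Pareto and Condorcet Paradoxes}
Put $n_0=65$ for plurality voting and $n_0=29$ for approval voting.

\begin{thm}\label{thm:lone}
In each of the four systems, for every $m\ge4$ and every odd $n\ge n_0$, there is a profile that has a Condorcet winner and whose lone winner is a Condorcet loser, Pareto dominated by $m-3$ alternatives.
\end{thm}

\begin{thm}\label{thm:last}
In plurality and in approval voting with uniform tie-breaking, for every $m\ge4$ and every even $n>n_0$, there is a profile whose winning set has two members, one of which is ranked last by every voter.
\end{thm}

Four alternatives are needed for both phenomena. With three, a dominated Condorcet loser is never the lone winner, by Proposition~\ref{prop:upper}, and the conclusion of Theorem~\ref{thm:last} is excluded by~\cite[Proposition~4.1]{BDT}.

\subsection{The profiles}
The alternatives are $A,B,C$ and the members of $\D=\{D_1,\dots,D_{m-3}\}$. In a ranking, $\D$ stands for $D_1\succ\dots\succ D_{m-3}$. We write $\E=\{A\}\cup\D$. Under deterministic tie-breaking we name the alternatives so that the tie-breaking order is $A,\D,B,C$.

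We treat the two theorems together, with a parameter $\eps$ equal to $0$ for Theorem~\ref{thm:lone} and $1$ for Theorem~\ref{thm:last}. \emph{Whenever $\eps=1$, the tie-breaking is uniform.} The profiles are given in Table~\ref{tab:profiles}, with $z\ge27$ for plurality and $z\ge7$ for approval. These ranges give all the required values of $n$.

\begin{table}[ht]
\centering
\begin{tabular}{clccc}
 & Group & Ranking & Plurality & Approval\\ \hline
$\eps=0$ & I & $\D\succ B\succ C\succ A$ & $1$ & $5$\\
 & I & $\D\succ C\succ A\succ B$ & $z+4$ & $z$\\
 & II & $A\succ \D\succ C\succ B$ & $1$ & $7$\\
 & III & $B\succ A\succ \D\succ C$ & $2$ & $3$\\
 & III & $A\succ B\succ \D\succ C$ & $2$ & $0$\\
 & III & $B\succ A\succ \D\succ C$ & $1$ & $0$\\
 & IV & $A\succ \D\succ B\succ C$ & $z$ & $z$\\
 & Total & & $2z+11$ & $2z+15$\\ \hline
$\eps=1$ & I & $\D\succ A\succ B\succ C$ & $z+5$ & $z+5$\\
 & II & $A\succ \D\succ B\succ C$ & $2$ & $7$\\
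 & III & $B\succ A\succ \D\succ C$ & $5$ & $4$\\
 & IV & $A\succ \D\succ B\succ C$ & $z$ & $z$\\
 & Total & & $2z+12$ & $2z+16$
\end{tabular}
\caption{The number of voters with each ranking. Voting proceeds from top to bottom.}
\label{tab:profiles}
\end{table}

Let $\eps=0$. Every member of $\D$ dominates $C$. Groups II--IV form a majority that prefers $A$ to $C$ and to every member of $\D$. The second row together with groups II and IV is a majority that prefers $A$ to $B$. The first row together with groups III and IV is a majority that prefers $B$ to $C$. So $A$ is a Condorcet winner and $C$ is a Condorcet loser. When $\eps=1$, everybody ranks $C$ last. It therefore suffices to prove that \emph{the SPE outcome is $\{C\}$ for $\eps=0$ and $\{C,D_1\}$ for $\eps=1$.}

The idea is as follows. If group I gives a large lead to $C$, then group III can use it to make group IV settle for $B$. To prevent this, group II gives up $A$ and supports $C$. A lead for a member of $\D$ creates no such threat, because group IV prefers it to $B$, and so group II is free to elect $A$. Most of the work lies in showing that no voter in group I can arrange a better \emph{tie}.

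Let $k=z+5$ be the size of group I. We write $s$, $t$ and $f$ for the score vectors, and for the nodes, after groups I, II and III respectively.

\begin{lem}\label{lem:end}
\begin{enumerate}[label=(\roman*)]
\item Let $X$ be the first alternative in the order $A,\D,B,C$ that is alive at $f$. The value of $f$ is $\{X\}$, unless the tie-breaking is uniform and $X$ is marginal. In that case it consists of $X$ and the leaders at $f$. In particular, it does not contain $B$ if $f(Y)>f(B)$ for some $Y\in\E$.
\item Suppose that at some node after group II, an alternative $X\ne C$ is alive and all alternatives outside $\{X,C\}$ are dead. The value is $\{X\}$, unless the tie-breaking is uniform and $X$ is marginal. In that case it is $\{X,C\}$.
\end{enumerate}
\end{lem}
\begin{proof}
In both parts, the stated outcome results when all remaining voters vote only for $X$. By~\eqref{eq:marg}, it is the best reachable outcome for each of them. For the last sentence of (i), note that $B$ is not a leader, and that $Y$ is alive whenever $B$ is.
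\end{proof}

\subsection{Plurality voting}
Here groups III and IV together have $k$ voters, and group II has $1+\eps$. We first show that group I cannot profit from voting for $\D$.

\begin{lem}\label{lem:plur}
For every $s$, the value of $s$ has at most two members. If it contains a member of $\D$, then $\eps=1$ and it also contains $C$. If $s(A)\ge z-7$, it is $\{A\}$.
\end{lem}
\begin{proof}
Groups II and III cast at most seven votes. If all scores in $s$ are below $z-7$, then $A$ is strong at every reachable $f$, and the value is $\{A\}$.

Otherwise $s(Y)\ge z-7\ge20$ for some $Y$. Every other alternative has at most $12$ votes at $s$ and at most $19$ at $f$. So $Y$ is the only leader until group IV starts voting. By Lemma~\ref{lem:end}(i), all values between $s$ and $f$ are singletons or pairs containing $Y$. If $Y=A$, they all equal $\{A\}$.

Suppose $Y\in\D$. By Lemma~\ref{lem:end}(i), none of these values contains $B$. Every voter in groups II and III likes $\{A\}$ best among the outcomes without $B$. If they all vote for $A$, then $A$ is strong at $f$, since $s(Y)\le k$. Backward induction along this play shows that the value of $s$ is $\{A\}$.

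Now let $Y\in\{B,C\}$. Fix a reachable $t$ whose value contains some $D\in\D$.

\medskip\noindent\emph{Case 1: $A$ is dead at $t$.} Then $t(Y)\ge k+1$, and at most $k+1+\eps$ votes have been cast. As $D$ is alive, $\eps=1$ and $D$ is marginal. By~\eqref{eq:marg} the value contains $Y$. If $Y=B$, group III could give $B$ a majority and obtain its favourite outcome $\{B\}$. So $Y=C$, as required.

\medskip\noindent\emph{Case 2: $A$ is alive at $t$.} We derive a contradiction. All voters in group III rank $A$ and $B$ in the top two places, and by voting for $A$ they put $A$ in the outcome. Lemma~\ref{lem:basic}(ii) gives:
\begin{equation}\label{eq:AB}
\text{if $A$ is alive at $t$, the value of $t$ contains $A$ or $B$.}
\end{equation}
Hence the tie-breaking is uniform, $Y=B$, and the value is $\{B,D\}$.

Consider a node between $t$ and $f$, with score vector $x$. Among the remaining voters of group III, let $i$ rank $A$ first and $j$ rank $B$ first. Put $\delta=x(A)+z-x(B)$. Then $A$ is alive exactly when $\delta\ge-i-j$. If $\delta>j-i$, the $i$ voters can make $A$ strong at $f$ by voting for it, so the value is $\{A\}$ by Lemma~\ref{lem:basic}(ii). We claim that the value is $\{B\}$ or $\{A,B\}$ whenever
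\begin{equation}\label{eq:range}
-i-j\le\delta\le j-i .
\end{equation}
We use induction on $i+j$. If $i=j=0$ then $\delta=0$, and the value is $\{A,B\}$.

Suppose the mover ranks $B$ first. The next range is $[-i-j+1,\,j-i-1]$, which is non-empty as $j\ge1$. She can change $\delta$ by $-1$, $0$ or $1$, so she can move into it. Since $\{B\}$ and $\{A,B\}$ are her two best outcomes, the claim follows.

Suppose the mover ranks $A$ first. The next range is $[-i-j+1,\,j-i+1]$. A vote for $A$ leads into it, and every ballot that does not lead into it kills $A$. No outcome without $A$ is better for her than $\{B\}$, so the claim follows again.

Thus the value of $t$ is $\{A\}$, $\{B\}$ or $\{A,B\}$, a contradiction.
\end{proof}

When $\eps=0$, the first voter prefers $\{B,C\}$ to $\{C\}$. The two supporters of $A$ inside group III are there to rule out this tie.

\begin{lem}\label{lem:noBC}
If $\eps=0$, no $s$ has value $\{B,C\}$.
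\end{lem}
\begin{proof}
Suppose that $s$ does. Then the tie-breaking is uniform. By Lemma~\ref{lem:end}(i) and the preceding proof, $C$ is the only leader at all nodes between $s$ and $f$. So the value of $f$ contains $B$ exactly when $B$ is alive and all of $\E$ is dead, and no value contains both $A$ and $B$.

Call the voters of group III $w_1,\dots,w_5$. Thus $w_3,w_4$ rank $A$ first and the other three rank $B$ first. When $w_3$ moves, $k-2$ voters remain.

\medskip\noindent\emph{Step 1. Suppose that $w_3$ is to move, $A$ is alive, and the value does not contain $A$. Then the value is $\{B\}$. Moreover, if $w_3,w_4$ vote for $A$, then $w_5$ has a ballot after which $B$ is alive and all of $\E$ is dead.}

If $w_3,w_4$ vote for $A$, the value still omits $A$, although $w_5$ can obtain an outcome containing $A$ by voting for it. So this value contains $B$, which gives the stated ballot. If instead $w_3,w_4$ vote for $B$, the same ballot leaves all of $\E$ dead and $B$ strong. Hence they can obtain $\{B\}$, their best outcome without $A$.

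\medskip\noindent\emph{Step 2. We have $s(B)+s(C)=k$ and $s(B)\ge1$.}

Let the voter of group II vote for $A$. The resulting value omits $A$, since otherwise she would prefer it to $\{B,C\}$. By~\eqref{eq:AB} it contains $B$. Follow an SPE until $w_3$ is to move; $B$ is alive there.

If $A$ is dead at this node, then $C$ has at least $k$ votes, and so $B$ has at least two. These votes come from the $k+2$ voters consisting of group I and $w_1,w_2$.

If $A$ is alive, Step~1 gives a node $f$ with $f(A)\ge3$, $A$ dead and $B$ alive. Then $f(C)\ge z+4=k-1$ and $f(B)\ge4$. These votes come from the $k+3$ voters consisting of group I and $w_1,w_2,w_5$.

In both cases every member of group I voted for $B$ or $C$. Finally, if $s(C)=k$, the voter of group II could give $C$ a majority, and she prefers $\{C\}$ to $\{B,C\}$. So $s(B)\ge1$.

\medskip\noindent\emph{Step 3. On the equilibrium path from $s$, the voters $w_1,w_2$ can obtain $\{B\}$.}

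By Step~1, $A$ is dead on this path when $w_3$ moves. So $C$ has at least $k-1$ votes there, and $t(C)\ge k-3$. By Step~2, $t(C)\le k$ and $\E$ has at most one vote at $t$.

Let $w_1,w_2$ bring $C$ to exactly $\max\{t(C),k-1\}$ votes and give their remaining votes to $B$. Then $B$ has at least three votes. Indeed, if $t(C)\le k-1$, it has at least $(k+2)-(k-1)$, and if $t(C)=k$, it has at least $s(B)+2$.

Now $w_3,w_4$ cannot obtain an outcome containing $A$. For $A$ to be alive after their turn, it must already have one vote, $C$ must have $k-1$, and both of them must vote for $A$. But then a vote of $w_5$ for $B$ leaves $B$ alive and all of $\E$ dead, so the value contains $B$ and omits $A$.

On the other hand, if $w_3,w_4$ vote for $B$, then $k-4$ voters remain, $B$ has at least five votes and is strong, and all of $\E$ is dead. By Lemma~\ref{lem:end}(ii) they obtain $\{B\}$, their best outcome without $A$. This proves Step~3.

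\medskip
Since $w_1,w_2$ prefer $\{B\}$ to $\{B,C\}$, we have a contradiction.
\end{proof}

\begin{clm}\label{clm:plur}
Under plurality voting, the SPE outcome is $\{C\}$ if $\eps=0$ and $\{C,D_1\}$ if $\eps=1$.
\end{clm}
\begin{proof}
Let $s^*$ give $k-\eps$ votes to $C$ and $\eps$ votes to $D_1$. If all of group II then votes for $C$, we get $t(C)=k+1$. The value is $\{C\}$ if $\eps=0$, and it is $\{C,D_1\}$ if $\eps=1$, by Lemma~\ref{lem:end}(ii).

After any other move of group II we have $k-\eps\le t(C)\le k$, so $B$ is alive. Each member of $\E$ has at most $1+2\eps$ votes. The first $2+3\eps$ voters of group III rank $B$ first. If they vote for $B$, all of $\E$ is dead, because
\[
(1+2\eps)+k-(2+3\eps)<k-\eps .
\]
By Lemma~\ref{lem:end}(ii) they obtain $\{B\}$ or $\{B,C\}$, and by~\eqref{eq:marg} they can do no better. Group II therefore votes for $C$, and the value of $s^*$ is the claimed outcome.

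Let $\eps=1$. By Lemma~\ref{lem:plur}, group I can obtain nothing better than $\{C,D_1\}$, so we are done.

Let $\eps=0$. No $s$ has a value that meets $\D$. If the first voter votes for $C$, the rest of group I can reach $s^*$, so the value is $\{C\}$. After any ballot of the first voter, the rest of group I can obtain $\{A\}$ by voting for $A$. So the value is $\{A\}$ or contains $C$. By Lemmas~\ref{lem:plur} and~\ref{lem:noBC}, it is $\{A\}$, $\{A,C\}$ or $\{C\}$. Of these, the first voter likes $\{C\}$ best.
\end{proof}

\subsection{Approval voting}
Here group II has seven voters, and group III has $v=3+\eps$ voters with a common ranking. A run of $r$ voters can add any number from $0$ to $r$ to each score, independently of the other scores. Given $s$, put
\[
b=s(B),\qquad c=s(C),\qquad h=\max\{b,c\},\qquad \mu=7+\max_{X\in\E}s(X).
\]
Thus $\mu$ is the highest score that a member of $\E$ can have at $t$. Call $s$ \emph{threatening} if
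\[
b\ge7\qquad\text{and}\qquad \mu+z<h+v .
\]

\begin{lem}\label{lem:nothreat}
If $\mu>b+v$, the value of $s$ is $\{A\}$. If $s$ is not threatening, its value is $\{A\}$, $\{A,B\}$ or $\{A,C\}$.
\end{lem}
\begin{proof}
Suppose $\mu>b+v$. Let group II give seven votes to $A$. If no member of $\E$ then exceeds $b+v$, let it also raise a member of $\D$ to $b+v+1$. All scores other than that of $A$ are at most $k+v+1<7+v+z$, so $A$ is strong at $t$. Group III can therefore obtain $\{A\}$. By Lemma~\ref{lem:end}(i), it cannot obtain an outcome containing $B$. So the value of $t$ is $\{A\}$, the favourite outcome of group II.

From now on assume that $\mu\le b+v$ and that $s$ is not threatening.

No reachable $t$ has value $\{A,D\}$ with $D\in\D$. Indeed, group III prefers $\{A\}$ to this outcome, so $A$ would be marginal at $t$. By~\eqref{eq:marg}, $D$ would be the only leader. As $t(D)\le\mu\le t(B)+v$, group III could give $v$ votes to $A$ and raise $B$ to $t(D)$. This gives $\{A,B,D\}$, which it prefers.

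It is therefore enough to show that group II can obtain an outcome that contains $A$ and has at most two members. There are two cases.

\medskip\noindent\emph{Case 1: $\mu+z\ge h+v$.} Let group II give seven votes to every member of $\E$ and none to $C$. Let it give one vote to $B$ if $\max\{\mu,c\}=b+v$, and none otherwise. Put $L=t(B)+v$. Then $L\le\mu+z$, and either $L<c$ or $L>\max\{\mu,c\}$. All scores at $t$ are at most $k+v$, so $A$ is strong and group III can obtain $\{A\}$.

Whatever group III does, neither $B$ nor $C$ exceeds $\mu+z$ at $f$. So some member of $\E$ is alive at $f$. By Lemma~\ref{lem:end}(i), the outcome is not $\{B\}$. Moreover, it contains $B$ only if the tie-breaking is uniform, $B$ is a leader at $f$, and $A$ is not strong at $f$. Hence the value of $t$ is $\{A\}$ if the tie-breaking is deterministic, or if $L<c$, or if $L<t(A)+z$.

In the remaining situation $L>\max\{\mu,c\}$ and
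\[
t(A)\le L-z\le k+1+v-z=6+v\le t(A)+v .
\]
Group III can raise $B$ to $L$ and $A$ to $L-z$. This gives $\{A,B\}$, its best outcome other than $\{B\}$. So the value of $t$ is $\{A,B\}$.

\medskip\noindent\emph{Case 2: $\mu+z<h+v$ and $b\le6$.} Since $\mu\ge7$, we have $h\ge z+5-\eps>6$, and so $c=h$. Put $M=b+v+z+1$. From $b+v\ge\mu\ge7$ we get $M>k\ge c$. Also $M\le z+10+\eps\le c+7$. So group II can raise $C$ to exactly $M$ and give seven votes to $A$, leaving the other scores unchanged. Then $C$ is the only leader, $B$ is dead, and $A$ is alive because $t(A)\ge b+1$. Group III does best by voting only for $A$, so the value of $t$ is $\{A\}$ or $\{A,C\}$.
\end{proof}

\begin{lem}\label{lem:threat}
Let $s$ be threatening. Then $\mu\le7+\eps$, and the following hold for every $t$ reachable from $s$.
\begin{enumerate}[label=(\roman*)]
\item If $B$ is alive at $t$, the value of $t$ is $\{B\}$, unless the tie-breaking is uniform and $B$ is marginal. In that case $C$ is the only leader and the value is $\{B,C\}$.
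\item If $B$ is dead at $t$, the value of $t$ contains $C$, and it equals $\{C\}$ if $\eps=0$.
\end{enumerate}
\end{lem}
\begin{proof}
We have $\mu<k+v-z=8+\eps$. Hence
\begin{equation}\label{eq:low}
t(X)\le\mu\le7+\eps\le t(B)+\eps\qquad\text{for all }X\in\E .
\end{equation}
In particular, if $B$ is not strong at $t$, then $C$ is the only leader.

For (i), let group III give $v$ votes to $B$, which then has at least $\mu+3$. If $B$ or $C$ now exceeds $\mu+z$, then all of $\E$ is dead at $f$, and $B$ has the status it had at $t$. Otherwise $b+v\le\mu+z$, so $h=c$, and group III can also raise $C$ to exactly $\mu+z+1$. Then all of $\E$ is dead at $f$ and $B$ is strong. In either case Lemma~\ref{lem:end} gives the stated outcome, and by~\eqref{eq:marg} group III can do no better.

For (ii), inequality~\eqref{eq:low} shows that every member of $\E$ is dead if $\eps=0$, and dead or marginal if $\eps=1$. The statement follows from~\eqref{eq:marg}.
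\end{proof}

\begin{clm}\label{clm:appr}
Under approval voting, the SPE outcome is $\{C\}$ if $\eps=0$ and $\{C,D_1\}$ if $\eps=1$.
\end{clm}
\begin{proof}
By Lemmas~\ref{lem:nothreat} and~\ref{lem:threat}, for every $s$,
\begin{equation}\label{eq:noD}
\text{if the value of $s$ meets $\D$, then $\eps=1$ and the value contains $C$.}
\end{equation}
Let $s^*$ give $k$ votes to $C$, seven to $B$, $\eps$ to $D_1$, and none to the other alternatives. Here $\mu=7+\eps$ and $h+v=z+8+\eps$, so $s^*$ is threatening.

Let $\eps=1$. At every $t$ reachable from $s^*$ we have $t(A)\le t(B)$, so $A$ is dead whenever $B$ is. By Lemma~\ref{lem:threat}, the value of $t$ omits $A$. If group II gives seven votes to each of $C$ and $D_1$, their scores are $z+12$ and $8$, with $z+4$ voters remaining. Then $D_1$ is marginal and all alternatives outside $\{C,D_1\}$ are dead, so group II obtains $\{C,D_1\}$. Any better outcome without $A$ contains $D_1$ and omits $C$. By~\eqref{eq:noD}, the value of $s^*$ is therefore $\{C,D_1\}$. Again by~\eqref{eq:noD}, group I can obtain nothing better.

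Let $\eps=0$. From $s^*$, group II can obtain only $\{B\}$, $\{B,C\}$ or $\{C\}$. Seven votes for $C$ kill $B$, since $z+12>7+3+z$. So the value of $s^*$ is $\{C\}$. If the first five voters approve only $C$, the other $z\ge7$ voters of group I can reach $s^*$. By~\eqref{eq:noD} they can do no better. Thus the first five voters can obtain $\{C\}$.

It remains to show that the first five voters cannot obtain an outcome containing $B$. Fix any ballots for them. If the rest of group I approves only $A$, then $\mu\ge z+7>8\ge b+v$, and the outcome is $\{A\}$. So, by~\eqref{eq:noD}, the value after the five ballots is $\{A\}$ or contains $C$.

Suppose it contains both $B$ and $C$, and follow an SPE to the nodes $s$ and $t$. By the two lemmas, $s$ is threatening, the value is $\{B,C\}$, and $t(C)=t(B)+3+z$. The first of these facts gives $\mu=7$ and $h=k$. The last gives $c\ge b+z-4>b$, so $c=k$. Hence each of the first five voters approved $C$ and no member of $\E$. But then the rest of group I could have reached $s^*$, and they prefer $\{C\}$ to $\{B,C\}$. This is a contradiction.

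So the first five voters can obtain only subsets of $\{A,C\}$, and among these they like $\{C\}$ best.
\end{proof}

Claims~\ref{clm:plur} and~\ref{clm:appr} prove Theorems~\ref{thm:lone} and~\ref{thm:last}. We do not know the smallest number of voters for which a dominated alternative can be the lone winner under uniform tie-breaking.

\end{document}
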